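# Speed–accuracy limit of Integrated Ising Models with arbitrary coupling between spins

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Integrated Ising Model (IIM) of Tapinova et al., a binary choice is made by integrating the activity of $N$ noisy spins. The best compromise between speed and accuracy has been proposed to lie near a tricritical point. We ask how much another network or readout could gain at the same size, update rate, temperature $T$ and bias $\epsilon$. Let each spin receive an arbitrary input that depends only on time and on the present states of the other spins. We prove that an error rate of at most $p$ under both options requires a mean reaction time of at least

$$R_0=\frac{2(1-2p)\ln[(1-p)/p]}{N\ln\cosh(\epsilon/2T)},$$

less an explicit term that grows at most logarithmically in $R_0$. The couplings may be nonreciprocal and many-body. Uncoupled spins attain $R_0$ in the weak-bias limit, while a large IIM at its tricritical point needs $9R_0/8$ with the best readout. The same inequality proves, for all time-independent heat-bath networks without self-input, the optimality of independent receptors that Skoge et al. found numerically. Additional interneurons or unrestricted feedback can beat the limit, and at weak bias the supremum of their speed-up is exactly $32/27$.

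---

A decision based on noisy evidence becomes more accurate when more time is spent on it. For a given stream of evidence, the best trade-off is described by Wald's sequential test [1], whose continuum form is the drift-diffusion model (DDM) [2]. A recurrent network has a further freedom, since its interactions shape the activity that is read out.

Tapinova et al. [3] explored this freedom in the IIM, where two competing groups of spins under global inhibition drive an integrator. With the decision threshold held fixed, they found that a little extra inhibition near the tricritical point removes many errors. They suggested that this region balances speed and accuracy optimally. This leaves open how far the IIM is from the best that its spins could do.

Here we bound the reaction time over all couplings between distinct spins and all readouts, at every size and bias. Neither detailed balance nor a mean-field approximation is assumed. We then construct networks that attain the bound to leading order, and determine what is gained at weak bias by relaxing its assumptions. Proofs are given in the Supplementary Information (SI).

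## Theoretical model

We use the spins and kinetics of [3]. There are $N$ spins $\sigma_i\in\{0,1\}$ in two equal groups, labelled $\xi_i=+1$ (group I) and $\xi_i=-1$ (group II). The correct option is $\omega=\pm1$. Each spin is updated at rate 1 and is then set "on" with probability $1/(1+e^{-H_i/T})$, where

$$H_i=I_i-\eta+\epsilon\,\mathbf 1\{\xi_i=\omega\}.$$

Here $I_i$ is the recurrent input, $\eta$ the global inhibition and $\epsilon>0$ the bias. In the variables $s_i=\xi_i(2\sigma_i-1)$, spin $i$ flips at rate

$$w_i^\omega=\tfrac12\left[1-s_i\tanh\left(\theta_i+\tfrac{\omega b}{2}\right)\right],\qquad b=\frac{\epsilon}{2T},\qquad \theta_i=\xi_i\frac{I_i-\eta+\epsilon/2}{2T}.\tag{1}$$

The rule that sets the inputs $\theta_i$ and the initial distribution are the same for both options. Inputs are measurable and bounded on finite time intervals. We distinguish three kinds of network.

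- In a **wired network**, $\theta_i=\theta_i(t,s_{-i})$ is any function of time and of the present states of the other spins. This includes the IIM Hamiltonian, for which $I_i=\frac2N\xi_i\sum_{j\ne i}\xi_j\sigma_j$, with any preset schedule of inhibition.
- In a **two-group feedback network**, all spins of a group share one input, which may be any function of the past. This includes inhibition steered by the integrator. It also includes the rates in Eqs. (2) and (6) of [3], which contain a self-coupling of order $1/N$.
- The **free network** has $\theta_i\equiv0$, that is, no couplings and $\eta=\epsilon/2$.

A *readout* is a finite stopping time $\tau$ of the spin history, together with a choice based on the history up to $\tau$. The readout of [3] stops when the decision variable $\mathrm{DV}=\int_0^tV\,dt'$ reaches $\pm L$, where $V=\frac1N\sum_i\xi_i\sigma_i$.

A readout has *level* $p\in(0,\frac12)$ if it errs with probability at most $p$ under each option. The reaction time RT is the mean of $\tau$. Unless stated otherwise, each bound holds whichever option is correct. We write

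$$A=\ln\frac{1-p}{p},\qquad K=(1-2p)A,\qquad \ell=\ln\cosh b,\qquad R_0=\frac{2K}{N\ell}.$$

## Limits on the speed of decisions

Our main result applies to every wiring.

**Theorem 1.** *For every wired network, initial distribution and readout of level $p$,*

$$\mathrm{RT}\ \ge\ R_0-\ln2-2\tanh b-\frac{1+\ln(1+NR_0)}{N}.\tag{2}$$

The bound does not hold spin by spin. A spin is more informative when its input slightly favors its present state, and nonreciprocal couplings can arrange this by having other spins copy it. The proof shows that the copying spins lose at least as much as the copied spins gain, apart from a boundary term (SI S2 and S3).

Closed-loop control of the inhibition obeys nearly the same limit in the two-group architecture.

**Theorem 2.** *For every two-group feedback network started with all spins off, and every readout of level $p$,*

$$\mathrm{RT}\ \ge\ \frac{N}{N+4}\,(R_0-1).$$

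To compare these bounds with uncoupled spins, let

$$R_1=\frac{K}{N\tanh^2(b/2)}=R_0\left[1+\frac{b^4}{48}+O(b^6)\right].$$

**Theorem 3.** *Start with all spins off.*

*(a) In the free network, stop when $\Lambda=N[2\tanh(b/2)\,\mathrm{DV}+bV]$ leaves $(-A,A)$, and choose its sign. This readout has level $p$, and*

$$\mathrm{RT}\le(1+b/A)^2R_1+b/2.$$

*(b) In the free network, the readout of [3] with $L=(A+Nb/2)/(2N\tanh(b/2))$ has level $p$, and*

$$\mathrm{RT}\le(1+Nb/A)^2R_1+b/2.$$

*(c) Fix $N$ and $b$. The uncoupled network $\theta_i\equiv-b/2$ has readouts of level $p$ whose reaction time under $\omega=+1$ is $(1+o(1))R_0$ as $p\to0$.*

Thus, as $b\to0$ at fixed $N$ and $p$, the optimum over all wired networks and readouts is $(1+o(1))R_0$. The IIM reaches it when its couplings are deleted, its inhibition is lowered to $\epsilon/2$ and its threshold is retuned. Part (c) shows that the leading term of Eq. (2), as a bound for each option separately, cannot be raised at any bias.

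## Efficiency of the IIM near the tricritical point

At weak bias, a time-independent network is described by one number. We now allow $M\ge0$ additional *interneurons*, which follow Eq. (1) with the bias term omitted. We also allow $\theta_i(s)$ to depend on the whole present state, and call dependence on $s_i$ *self-input*.

Let $y_i=\tanh\theta_i$, and let $\langle\cdot\rangle$ be the stationary average at $b=0$. The *efficiency* is the following average over the $N$ spins that receive the bias:

$$\mathcal E=\frac1N\sum_{i=1}^N\left\langle(1-y_i^2)(1+s_iy_i)\right\rangle .$$

**Theorem 4.** *Consider a time-independent network.*

*(a) As $b\to0$ with the network and $p$ fixed, the infimum of RT over readouts of level $p$ is $(1+o(1))R_0/\mathcal E$.*

*(b) Without self-input, $\mathcal E\le1+M/(3N)$. If also $M=0$, then $\mathcal E=1$ only for the free network.*

*(c) Without self-input and with detailed balance, $\mathcal E=1-\frac1N\sum_{i=1}^N\langle y_i^4\rangle$ for any $M$.*

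*(d) For the IIM Hamiltonian on its second-order transition line, $\cosh(\eta/T)=(1-T)/T$ with $\frac13\le T\le\frac12$,*

$$\lim_{N\to\infty}\mathcal E=4T(1-T).$$

The efficiency therefore falls along the transition line, from 1 at zero inhibition to $8/9$ at the tricritical point $T=1/3$. No readout recovers this loss. Here the weak-bias limit is taken before the large-$N$ limit.

## Networks that exceed the limit

The restrictions in Theorems 1 and 2 are needed, but removing them gives only a bounded gain at weak bias.

**Theorem 5.** *(a) With any number of interneurons, and inputs that are arbitrary functions of the past, every readout of level $p$ satisfies*

$$\mathrm{RT}\ge\frac{27K}{4N(e^{2b}-1-2b)}=\frac{27}{32}R_0\,[1+O(b)].$$

*(b) Uniform inhibitory couplings between distinct spins, combined with a global inhibition that responds instantly to the total activity, attain $\mathcal E=32/27$.*

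*(c) For every odd $m$, there are pairwise networks without self-input, with $M=mN$ interneurons, whose efficiency is arbitrarily close to*

$$\frac{32}{27}-\frac{32}{81(m+3)}.$$

In (c), each spin drives a pool of mutually inhibiting interneurons. The pool tracks that spin and feeds its state back. One interneuron per spin already approaches $88/81$. By Theorem 4(c), such a gain requires broken detailed balance.

## Comparison with other bounds

The closest earlier results concern receptor arrays. Skoge, Meir and Wingreen [4] used solvable models and scaling arguments to conclude that equilibrium coupling does not improve the time-averaged signal-to-noise ratio. Skoge et al. [5] reached the same conclusion out of equilibrium, by a numerical search over nearest-neighbor heat-bath rates on small one- and two-dimensional lattices. Theorem 4 proves it for every size and connectivity.

**Corollary.** *Take a time-independent wired network and add a field $\beta$ to every $\theta_i$. For an observable $F(s)$, let $\chi=\partial_\beta\langle F\rangle$ and $\Sigma^2=\lim_{t\to\infty}t^{-1}\mathrm{Var}\int_0^tF\,dt'$, both at $\beta=0$. Then $\chi^2\le N\Sigma^2/2$. Equality holds for the free network with $F=\sum_is_i$.*

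Couplings can still help when the readout is a snapshot or has limited memory [6, 7]. General response inequalities [8, 9] bound performance by an information functional that depends on the system. Our problem is to maximize such a functional over all networks.

The proofs use Wald's information inequality [1] and the balance of information flows among subsystems [10]. The stationary form of that balance was used in [11, 12] to obtain noise trade-offs in birth–death networks, and the proof of Theorem 4(b) follows the same strategy. The new steps are the sharp inequality of SI S2, valid at every bias, and its use up to an arbitrary stopping time. The elementary single-unit maximum behind the number $32/27$ also appears in [13].

## Comparing the bounds to the fitted IIM

Table I evaluates the bounds at the four ordered-phase points that [3] compares with measured reaction time distributions.

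**Table I. Reaction times for $N=50$**

| Data set | $T$ | $\eta$ | $\epsilon$ | $p$ | IIM (estimate) | Lower, Thm 1 | Lower, Thm 2 | Upper, Thm 3(a) |
|---|---|---|---|---|---|---|---|---|
| I, gain | 0.33 | 0.38 | 0.038 | 0.09 | 210 | 44.8 | 41.4 | 48.2 |
| I, loss | 0.33 | 0.38 | 0.016 | 0.24 | 300 | 80.6 | 74.6 | 85.1 |
| II, green | 0.30 | 0.36 | 0.077 | 0.09 | 120 | 8.1 | 7.6 | 10.4 |
| II, blue | 0.30 | 0.40 | 0.0395 | 0.11 | 170 | 29.1 | 26.9 | 32.1 |

The values of $p$ are the measured error rates to which the biases were fitted. The IIM column is an estimate, obtained from $L=40$, the mean-field velocity $V^+_{\rm MF}$, and the ratios $(L/V^+_{\rm MF})/\mathrm{RT}$ in the supplementary tables of [3].

On these estimates, uncoupled spins reach the same accuracy about 3.5 to 11 times sooner than the fitted IIM. In the first two rows, no wiring or readout can cut the remaining time by more than about 7%.

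## Discussion

At a given ratio of bias to noise, interactions among the $N$ spins cannot raise the long-run rate of evidence above $\frac N2\ln\cosh b$. This covers critical, oscillating and disordered wired networks alike.

The fits in [3] use error rates and normalized reaction times, and our results do not contradict them. Inhibition also remains a way to trade speed for accuracy when the threshold cannot be changed. At weak bias, however, an advantage of critical coupling over free spins must come from such a constraint, because the unconstrained optimum needs no coupling. The best efficiency at a given ratio $M/N>0$ remains open.

## References

1. A. Wald, *Sequential Analysis* (Wiley, 1947).
2. R. Bogacz, E. Brown, J. Moehlis, P. Holmes and J. D. Cohen, Psychol. Rev. **113**, 700 (2006).
3. O. Tapinova, T. Finkelman, T. Reitich-Stolero, R. Paz, A. Tal and N. S. Gov, arXiv:2411.11143.
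4. M. Skoge, Y. Meir and N. S. Wingreen, Phys. Rev. Lett. **107**, 178101 (2011).
5. M. Skoge, S. Naqvi, Y. Meir and N. S. Wingreen, Phys. Rev. Lett. **110**, 248102 (2013).
6. S. Bo and A. Celani, arXiv:1507.07386.
7. V. Ngampruetikorn, D. J. Schwab and G. J. Stephens, arXiv:1809.04095.
8. A. Dechant and S.-i. Sasa, Proc. Natl. Acad. Sci. USA **117**, 6430 (2020).
9. H. Odajima and A. Dechant, arXiv:2610.32252.
10. J. M. Horowitz, J. Stat. Mech. P03006 (2015).
11. *Using stationary information flows to prove kinetic uncertainty relations in biochemical control systems*, arXiv:2512.20887.
12. D. F. Anderson, arXiv:2605.15401.
13. P. Wang, Y.-X. Zhang, H.-T. Ding and L.-C. Kwek, arXiv:2609.35076.
14. P. Brémaud, *Point Processes and Queues* (Springer, 1981).

---

# Supplementary Information

Let $\mathbb P_\pm$ be the laws under $\omega=\pm1$. We work under $\mathbb P_+$, with expectation $\mathbb E$. The other case follows by reversing all $s_i$ and $\theta_i$. In the lower bounds we may assume $\mathrm{RT}<\infty$. We write $S=\sum_{i\le N}s_i$.

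## S1. Evidence carried by a trajectory

By the likelihood formula for point processes [14], the log-likelihood ratio of the history up to time $t$ is

$$\Lambda_t=\sum_{\text{flips}}\ln\frac{w_i^+}{w_i^-}-\int_0^t\sum_i(w_i^+-w_i^-)\,dt',$$

with the rates in the sum taken just before each flip. Interneurons do not contribute. Since $|\partial_\theta\ln w|\le2$, the jumps of $\Lambda$ have size at most $2b$. The rates are bounded, so optional stopping gives

$$D:=\mathbb E\Lambda_\tau=\mathbb E\int_0^\tau\sum_{i\le N}k_i\,dt,\qquad k_i=w_i^+\ln\frac{w_i^+}{w_i^-}-w_i^++w_i^->0.$$

The quantity $D$ is the relative entropy between the two laws of the stopped history. Option $+1$ is chosen with probability at least $1-p$ under $\mathbb P_+$ and at most $p$ under $\mathbb P_-$. The data-processing inequality therefore gives Wald's bound

$$D\ge K.\tag{S1}$$

To compute $k_i$, drop the index and put

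$$y=\tanh(\theta+b/2),\qquad z=\tanh(\theta+b/2-u),\qquad v=\tanh u,\qquad 0\le u\le b.$$

The addition formula gives $y-z=v(1-yz)$. The rate $w(u)=(1-sz)/2$ runs from $w^+$ to $w^-$ and obeys $w'/w=s(1+sz)$. Hence

$$\frac{d}{du}\left[w^+\ln\frac{w^+}{w}-w^++w\right]=(w-w^+)\frac{w'}{w}=\frac v2(1-yz)(1+sz).$$

Let an overline denote the average over $u\in[0,b]$ with probability density $v/\ell$. Then

$$k=\frac\ell2\,G(s,y),\qquad G(x,y)=\overline{(1-yz)(1+xz)}.\tag{S2}$$

The function $G$ is affine in $x$, and $0\le\bar v\le\tanh b$. For $b=0$ we define $G$ by setting $v=0$ and $z=y$.

In a time-independent network, $k_i$ has a positive minimum. If $|\Lambda|$ is bounded up to $\tau$, the formula for $D$ applied to $\tau\wedge t$ shows that $\tau$ has finite mean. This covers every threshold rule used below.

## S2. The single-spin inequality

**Lemma.** *For $b\ge0$ and $|y|<1$,*

$$G(x,y)+(y-x)(x-\bar v)\le1\qquad(|x|\le1),\tag{S3}$$

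$$G(x,y)+(y-x)(\operatorname{artanh}x-\bar v)\le1\qquad(|x|<1).\tag{S4}$$

*For $b=0$, Eq. (S4) is strict unless $x=y=0$.*

*Proof.* Let $Q=1-(1-yz)(1+xz)-(y-x)(x-v)$. Using $z+v=y(1+zv)$, we find

$$\begin{aligned}Q&=(y-x)^2+(y-x)yzv+xyz^2\\&=(y-x)^2+(y-x)yz(v-z)+y^2z^2.\end{aligned}$$

Since $|v-z|<2$, the second line is positive definite in $y-x$ and $yz$. This proves Eq. (S3).

With $r(x)=\operatorname{artanh}x-x$, Eq. (S4) reads $\bar Q\ge(y-x)r(x)$. The right side is nonpositive unless $y\neq0$ and $x=qy$ with $0<q<1$. So only this case remains, both for the inequality and for its strictness.

Put $Y=|y|$, $d=1-q$ and $\zeta=(\overline{z^2})^{1/2}<1$. The power series of $r$ gives $r(qY)\le Y^3r(q)$. Also $|\overline{zv}|\le\zeta$. By the first expression for $Q$, it suffices to show

$$P:=d^2-d\zeta+q\zeta^2>Y^2(1-q)r(q).\tag{S5}$$

*Step 1: $\zeta\ge Y/3$.* If $y<0$ or $b=0$, then $|z|\ge Y$ throughout. Otherwise, change variables from $u$ to $z$:

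$$v\,du=(Y-z)h(z)\,|dz|,\qquad h(z)=\frac1{(1-Yz)(1-z^2)}.$$

We need, for every lower endpoint $a\in(-1,Y)$,

$$J(a)=\int_a^Y\left(z^2-\frac{Y^2}9\right)(Y-z)h(z)\,dz\ge0.$$

As $a$ decreases from $Y$, the integral rises from zero until $a=Y/3$, falls until $a=-Y/3$, and then rises again. It is therefore enough to check $a=-Y/3$. We have $h(z)\le h(Y/3)$ for $|z|\le Y/3$, and $h(z)\ge h(Y/3)$ for $z\ge Y/3$. Thus

$$J(-Y/3)\ge h(Y/3)\int_{-Y/3}^Y\left(z^2-\frac{Y^2}9\right)(Y-z)\,dz=0.$$

*Step 2: two bounds on $f(q)=(1-q)r(q)$.* We claim

$$f(q)\le\frac{q^2}6,\qquad f(q)<\frac5{81}.\tag{S6}$$

The first follows from $r(q)\le q^3/[3(1-q^2)]$.

For the second, $f$ tends to zero at both ends of $(0,1)$. At its maximum, $f'=0$ gives $(1+q)r(q)/q^2=1$. The left side is increasing, since its power series has positive coefficients. At $q=0.84$ it is below 1, because

$$r(0.84)=\tfrac12\ln11.5-0.84<0.382<\frac{0.84^2}{1.84}.$$

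So the maximum lies at some $q>0.84$, where $f=q^2(1-q)/(1+q)$. This expression decreases for $q>2/3$, and its value at $0.84$ is below $0.0614<5/81$.

*Step 3: proof of Eq. (S5).* Completing the square in $d$ gives

$$P=d^2-d(\zeta+\zeta^2)+\zeta^2\ge\tfrac14\zeta^2(1-\zeta)(3+\zeta).$$

- If $\zeta\le1/3$, then $P\ge5\zeta^2/9\ge5Y^2/81$ by Step 1.
- If $1/3\le\zeta\le2/3$, the lower bound is increasing in $\zeta$, so $P\ge5/81$.
- If $\zeta\ge2/3$, we use $d+q=1$ to write

$$P=(1-\zeta)(d^2-dq\zeta+q^2\zeta^2)+q^2\zeta^3\ge\frac{8q^2}{27}>\frac{q^2}6.$$

In each case Eq. (S6) gives Eq. (S5). ∎

## S3. Lower bounds on the reaction time

### Wired networks (Theorem 1)

Let $\mathcal L_t$ be the generator under $\mathbb P_+$, and here let $y_i=\tanh(\theta_i+b/2)$. For any function $\phi(s)$,

$$\mathcal L_t\phi=\sum_i(y_i-s_i)\,\frac{\phi(s_i=+1,s_{-i})-\phi(s_i=-1,s_{-i})}2.$$

Let $\mu$ be a strictly positive measure on configurations, and let $x_i(s_{-i})$ be the conditional mean of $s_i$ under $\mu$. For $\phi=\ln\mu$, the fraction above equals $\operatorname{artanh}x_i$. Since $y_i$ does not depend on $s_i$, we may replace $s_i$ by $x_i$ when summing against $\mu$:

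$$\sum_s\mu\,\mathcal L_t\ln\mu=\sum_s\mu\sum_i(y_i-x_i)\operatorname{artanh}x_i.\tag{S7}$$

The same replacement applies to $G(s_i,y_i)$ and to $\mathcal L_tS=\sum_i(y_i-s_i)$. Equation (S4) then gives

$$\sum_s\mu\sum_iG(s_i,y_i)\le\sum_s\mu\left[N-\mathcal L_t\ln\mu+\bar v\,\mathcal L_tS\right].\tag{S8}$$

To handle an arbitrary stopping time, we remove trajectories gradually after they stop. Let $W_t=e^{-N(t-\tau)_+}$ and $R=\mathrm{RT}+1/N$, and define

$$\mu_t(s)=\mathbb E[W_t\mathbf 1\{s(t)=s\}],\qquad \kappa_t(s)=N\,\mathbb E[W_t\mathbf 1\{t>\tau,\ s(t)=s\}].$$

Direct integration of $W$ gives

$$0\le\kappa\le N\mu,\qquad\int_0^\infty\!\sum_s\kappa\,dt=1,\qquad\int_0^\infty\!\sum_s\mu\,dt=\int_0^\infty\! t\sum_s\kappa\,dt=R.$$

The weight $W$ is adapted and Lipschitz in time. Dynkin's formula and the product rule show that $\mu_t$ is Lipschitz and that $\dot\mu=\mu\mathcal L_t-\kappa$ almost everywhere. Moreover $\mu_t(s)>0$ for $t>0$, since $W_t\ge e^{-Nt}$ and all flip rates are positive.

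We integrate Eq. (S8) with $\mu=\mu_t$. For its last term, the evolution equation gives

$$\int_0^\infty\!\sum_s\mu\,\mathcal L_tS\,dt=\int_0^\infty\!\sum_s\kappa S\,dt-\mathbb ES(0)\le2N.$$

For the middle term, let $\Psi(t)=\sum_s\mu\ln\mu$. Let $\nu_t(s)=2^{-N}R^{-1}e^{-t/R}$, which is a probability density in $(t,s)$. Using $\mu\ge\kappa/N$ and $\kappa\ln(\kappa/\nu)\ge\kappa-\nu$,

$$\sum_s\mu\,\mathcal L_t\ln\mu=\dot\Psi+\sum_s\kappa(1+\ln\mu)\ge\dot\Psi+\sum_s\left[\kappa\left(1+\ln\frac\nu N\right)+\kappa-\nu\right].$$

The final sum is absolutely integrable on $(0,\infty)$, with integral $-N\ln2-\ln(NR)$. Also $\Psi$ is continuous, $\Psi(0)\le0$ and $\Psi(\infty)=0$. Hence

$$\liminf_{\delta\to0}\int_\delta^{1/\delta}\sum_s\mu\,\mathcal L_t\ln\mu\,dt\ge-N\ln2-\ln(NR).$$

Finally, $G\ge0$ and $W_t=1$ for $t\le\tau$. So the integral of the left side of Eq. (S8) is at least $2D/\ell$. With Eq. (S1),

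$$NR_0\le\frac{2D}\ell\le N\,\mathrm{RT}+1+N\ln2+\ln(1+N\,\mathrm{RT})+2N\tanh b.$$

If $\mathrm{RT}\ge R_0$, Eq. (2) is immediate. Otherwise we bound RT by $R_0$ inside the logarithm and rearrange. ∎

### Two-group feedback (Theorem 2)

Let $n=N/2$. For each group $g$, let $x_g$ now be the current mean of its $s_i$, and let $y_g$ be the common value of its $y_i$. Put $U=\frac n2\sum_g(x_g-\bar v)^2$. A flip of spin $i\in g$ changes $U$ by $-2s_i(x_g-\bar v)+2/n$. The drift of $U$ is therefore

$$\sum_g\left[n(y_g-x_g)(x_g-\bar v)+1-x_gy_g\right].$$

Also $\sum_iG(s_i,y_i)=n\sum_gG(x_g,y_g)$. By Eq. (S3), this sum plus the drift is at most $N+4$, whatever the history. Since $U\ge0$ and $U(0)=n(1+\bar v^2)\le N$, optional stopping gives

$$NR_0\le2D/\ell\le(N+4)\,\mathrm{RT}+N.\qquad∎$$

## S4. Uncoupled spins (Theorem 3)

In the free network, put $y=\tanh(b/2)$. Then $\ln(w^+/w^-)=-bs$ and $w^+-w^-=-sy$. With $S=2NV$ and $S(0)=0$, the log-likelihood ratio is

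$$\Lambda_t=\frac b2S(t)+y\int_0^tS\,dt',$$

which is the statistic in (a). Moreover $k_i=y^2+(b/2-y)(y-s_i)$, and $\sum_i(y-s_i)$ is the drift of $S$. Since $0\le b/2-y=\int_0^{b/2}\tanh^2u\,du\le by^2/2$,

$$D=Ny^2\,\mathrm{RT}+(b/2-y)\,\mathbb ES(\tau)\ge Ny^2(\mathrm{RT}-b/2).\tag{S9}$$

Both rules (a) and (b) choose the sign of $\Lambda_\tau$, keep $|\Lambda|\le A+\Delta$, and stop with $|\Lambda_\tau|\ge A$. In (a), $\Delta=b$ is the jump size. In (b), $\Delta=Nb$, because $|NbV|\le Nb/2$.

Exchanging the two groups fixes the initial state and $\tau$, reverses $\Lambda$, and exchanges $\mathbb P_+$ with $\mathbb P_-$. For $B\subset(0,\infty)$ it follows that

$$\mathbb P_+(-\Lambda_\tau\in B)=\mathbb P_-(\Lambda_\tau\in B)=\mathbb E[e^{-\Lambda_\tau};\Lambda_\tau\in B].$$

Given $|\Lambda_\tau|=\lambda$, the error probability is thus $1/(1+e^\lambda)\le p$. Using $K=A\tanh(A/2)$ and the concavity of $\tanh$ on $[0,\infty)$,

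$$D=\mathbb E\left[|\Lambda_\tau|\tanh\frac{|\Lambda_\tau|}2\right]\le(1+\Delta/A)^2K.$$

Together with Eq. (S9), this proves (a) and (b).

In (c), $y=0$, and Eq. (S2) gives $k_i=\frac\ell2(1-\bar vs_i)$. The drift of $S$ is $-S$, so $2D/\ell=N\,\mathrm{RT}+\bar v\,\mathbb ES(\tau)$. Stop when $|\Lambda|\ge\ln(1/p)$ and choose its sign. A change of measure bounds both error probabilities by $p$, and $D\le\ln(1/p)+2b$. Hence $\mathrm{RT}\le(1+o(1))R_0$, and Theorem 1 gives the reverse inequality. ∎

## S5. Weak bias (Theorem 4 and the Corollary)

Here $y_i=\tanh\theta_i$. The generator at $b=0$ is $\mathcal L$, and $\pi>0$ is its stationary law.

**(a)** Let $g=\sum_{i\le N}(1-y_i^2)(1+s_iy_i)$. Equation (S2) gives $2\sum_ik_i/\ell=g+O(b)$. By irreducibility there is a function $\phi$ with $\mathcal L\phi=N\mathcal E-g$. The generator under either option is $\mathcal L+O(b)$, so Dynkin's formula gives

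$$2D/\ell=[N\mathcal E+O(b)]\,\mathrm{RT}+O(1),\tag{S10}$$

uniformly over readouts. Changing $\theta_i$ by $O(b)$, as the term $\epsilon/2$ in Eq. (1) does, leaves this intact. Since $R_0\to\infty$, Eq. (S1) gives the lower bound.

For the upper bound, fix $A'>A$ and stop when $|\Lambda|\ge A'$. The overshoot is at most $2b$, so the error probabilities obey $p_\pm=(1-p_\mp)e^{-A'+O(b)}$. Both tend to $1/(1+e^{A'})<p$, and $D\to A'\tanh(A'/2)$. Insert this in Eq. (S10) and let $A'\downarrow A$.

**(b)** Stationarity gives $\langle\mathcal L\ln\pi\rangle=0$. By Eq. (S7), with $x_i$ the conditional means under $\pi$,

$$\sum_{i=1}^{N+M}\langle(y_i-x_i)\operatorname{artanh}x_i\rangle=0.$$

Applying Eq. (S4) with $b=0$ to the first $N$ spins yields

$$N\mathcal E\le N+\sum_{i>N}\langle(y_i-x_i)\operatorname{artanh}x_i\rangle.$$

By Eq. (S6), each remaining term is at most $\sup_{0<q<1}(1-q)[q+r(q)]\le\frac14+\frac5{81}<\frac13$. For $M=0$, the strictness in the Lemma shows that $\mathcal E=1$ forces every $y_i\equiv0$.

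**(c)** Detailed balance for flips of spin $i$ says that $x_i=y_i$. Its contribution to $N\mathcal E$ is then $\langle(1-y_i^2)(1+y_i^2)\rangle$.

**(d)** Let $Nn_1$ and $Nn_2$ be the numbers of active spins in the two groups, so $V=n_1-n_2$. By Stirling's formula, their Gibbs weight is $\exp[N\Phi+O(\ln N)]$ uniformly, where

$$\Phi=\frac{V^2-\eta(n_1+n_2)}T+\frac{\mathsf h(2n_1)+\mathsf h(2n_2)}2$$

and $\mathsf h$ is the binary entropy. The law therefore concentrates on the maximizers of $\Phi$. These are interior, since $\mathsf h$ has infinite slope at its endpoints.

With $X=2V/T$ and $C=\cosh(\eta/T)$, the equations $\nabla\Phi=0$ imply $TX=\sinh X/(C+\cosh X)$. On the transition line $1/T=C+1$, so

$$0=X(C+\cosh X)-(C+1)\sinh X=\sum_{j\ge1}\frac{2j-C}{(2j+1)!}X^{2j+1}.$$

For $T\ge1/3$ we have $C\le2$, which forces $X=0$. Thus $V\to0$ in probability. Consequently $y_i^2\to\tanh^2(\eta/2T)=1-2T$ in probability, uniformly in $i$. Part (c) gives $\mathcal E\to1-(1-2T)^2$. ∎

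**Corollary.** Solve $\mathcal L\phi=\langle F\rangle-F$, and let $\Delta_i\phi$ be the change in $\phi$ when spin $i$ flips. The integral of $F-\langle F\rangle$ differs from the Dynkin martingale of $\phi$ by a bounded term. Hence $\Sigma^2=\langle\sum_iw_i(\Delta_i\phi)^2\rangle$.

Differentiating the stationarity identity $\langle\mathcal L_\beta\phi\rangle_\beta=0$ at $\beta=0$ gives $\chi=\langle\sum_i(\partial_\beta w_i)\Delta_i\phi\rangle$. By Cauchy–Schwarz and part (b),

$$\chi^2\le\Sigma^2\left\langle\sum_i\frac{(\partial_\beta w_i)^2}{w_i}\right\rangle=\frac{N\mathcal E}2\Sigma^2\le\frac N2\Sigma^2.$$

For the free network and $F=S$, we have $\chi=N$ and $\Sigma^2=2N$. ∎

## S6. Feedback and interneurons (Theorem 5)

**(a)** In the notation of S1, $1-yz=(1-z^2)/(1+zv)$. The product $(1-z^2)(1+sz)$ has maximum $32/27$, at $sz=1/3$. Whatever the input,

$$k\le\frac{16}{27}\int_0^b\frac{v}{1-v}\,du=\frac4{27}(e^{2b}-1-2b).$$

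Summing over the $N$ biased spins and using Eq. (S1) proves the bound.

**(b)** Take

$$I_i=2T\ln2\,\Big(N-\sum_{j\ne i}\sigma_j\Big),\qquad\eta=\frac\epsilon2+T\ln2+2T\ln2\,\Big(N-\sum_j\sigma_j\Big).$$

Then $\theta_i=s_i(\ln2)/2$. Hence $y_i=s_i/3$ and $\mathcal E=\frac89\cdot\frac43=\frac{32}{27}$.

**(c)** Give each biased spin $s$ its own interneurons $\rho_1,\dots,\rho_m\in\{\pm1\}$, with sum $Z$. The input to $s$ is $Z(\ln2)/2$. The input to $\rho_j$ is $\Gamma(s-\sum_{l\ne j}\rho_l)$. The bracket is an odd integer, so as $\Gamma\to\infty$ each interneuron updates to its sign. In this limit:

- If $|Z|\ge3$, interneurons flip only so as to reduce $|Z|$, and some can flip.
- If $Z=s$, no interneuron flips.
- If $Z=-s$, exactly $a=(m+1)/2$ interneurons can flip, each at rate 1, and any one flip makes $Z=s$.

Every stationary law of the limiting dynamics is therefore supported on $|Z|=1$, where the biased spin has $y=Z/3$. Stationarity of $c=\langle sZ\rangle$ gives

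$$\left(\tfrac13-c\right)+a(1-c)=0,\qquad\text{so}\qquad c=1-\frac4{3(m+3)}.$$

Every limit point of the stationary laws at finite $\Gamma$ is stationary for the limiting dynamics. Thus, as $\Gamma\to\infty$,

$$\mathcal E\to\frac89\left(1+\frac c3\right)=\frac{32}{27}-\frac{32}{81(m+3)}.\qquad∎$$
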